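# Minimum Curvature Enables Bayes-Optimal Denoising of Counts with an Unknown Noise Family

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical Bayes learns the optimal denoiser for count data from noisy observations alone, but it must be given the noise family. Blind-spot methods need no family, but their excess risk stays positive with unlimited data. We determine when this gap can be closed, and at what rate, if each coordinate is corrupted by its own unknown natural exponential family. The noise family is identified by the minimum of the log-probability curvature over the other coordinates. This yields a version of Robbins's formula that contains only the observed distribution. Suppose each signal coordinate lies within $\tau$ of an unknown Lipschitz function of the others. We prove that the minimax regret from $n$ samples is of order $\tau^4+K_n^{-2}$, where $K_n$ measures the range of counts that the sample reaches. For $\tau=0$, this is $(\log n)^{-2}$ under negative binomial tails and $(\log\log n/\log n)^2$ under Poisson tails. One estimator, based on linear programming, attains all these rates without knowing the family, its tail, or $\tau$. Two coordinates suffice, and no replicates are needed.

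## 1 Introduction

Photon-limited images, sequencing reads, and insurance claims are recorded as counts, and clean versions are rarely available for training. The noise law is also uncertain: the same table of gene counts may be modeled as Poisson, as negative binomial, or as neither.

Empirical Bayes dispenses with clean data. For a known count family, Robbins (1956) expressed the posterior mean of the rate through a ratio of neighboring marginal probabilities. For Poisson noise and bounded priors in fixed dimension, the resulting learning problem has regret $\mathrm{polylog}(n)/n$ (Polyanskiy and Wu, 2021; Jana et al., 2023).

Blind-spot denoisers avoid specifying the family by predicting each coordinate from the others (Krull et al., 2019; Batson and Royer, 2019). They discard the observation being denoised, so they do not converge to the Bayes rule. This leaves a basic question. *Can the Bayes denoiser be learned from single noisy observations when neither the prior nor the noise family is known, and how many samples does this take?*

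We answer this question for natural exponential families of counts. The obstacle is that variation in one coordinate can be attributed either to the signal or to the noise. The second difference of the log-probability separates the two. It is the sum of a noise term, which depends only on the coordinate's own count, and a nonnegative posterior-variance term. Varying the other counts can make the second term small, so the minimum reveals the first.

The paper makes three contributions.

- **Identification of the noise family.** A minimum-curvature formula identifies the noise families, the prior, and the Bayes denoiser. It needs only a geometric condition on the prior's support, which holds after almost every linear change of the log-rates.
- **An adaptive denoising algorithm.** We introduce MINCE (*MIN*imum *C*urvature *E*stimator) and prove an oracle inequality for its regret. Under local redundancy, its first stage turns any estimate of neighboring probability ratios into an estimate of the posterior mean rate, at an additional cost that is independent of dimension.
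- **The minimax regret.** Upper and lower bounds match at $\tau^4+K_n^{-2}$, with no logarithmic gap. Over these classes, the minimax regret tends to zero exactly when $\tau=0$ and the counts are guaranteed to be unbounded.

## 2 Background

### 2.1 Related Work

**Denoising without clean data.** Noise2Score uses a known exponential family (Kim and Ye, 2021), and Kim et al. (2022) select the noise model from the parametric Tweedie class. UNSURE handles unknown noise parameters by constraining the denoiser, so its population optimum generally differs from the Bayes rule (Tachella et al., 2025). Ignatiadis et al. (2023) allow unknown likelihoods but require replicates. Universal denoising under channel uncertainty adopts a worst-case criterion (Gemelos et al., 2006) or a given parametric family (Frey et al., 2026). Our unknown family is infinite-dimensional, and our benchmark knows both the family and the prior. We know of no earlier vanishing regret bound in this setting.

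**Identification of unknown noise.** Gassiat et al. (2022) identify a multivariate signal under unknown additive noise that is independent of the signal. Count noise depends on the signal. Hu and Schennach (2008) allow such dependence by using three conditionally independent measurements. With two measurements and unrestricted noise, even two-component mixtures are not identifiable (Hall and Zhou, 2003). Leung and Qin (2006) study such mixtures under an exponential-tilt restriction. Logarithmic rates are known for estimating an unknown Gaussian noise variance (Matias, 2002).

**Techniques.** Song et al. (2026) split the second difference of a log-probability into an own-factor curvature and a residual curvature in order to find sinks of count DAGs. We use that split and their terminology. For mixtures, the residual is a count analogue of the second-order Tweedie identity (Efron, 2011). Reading the noise from observations at which the signal is nearly certain resembles the anchor points of label-noise learning (Liu and Tao, 2016). Variance reduction by averaging over tilts appears in Eldan and Shamir (2022). Our lower bound combines the Gaussian errors-in-variables ambiguity (Reiersøl, 1950) with moment matching, as used by Wu and Yang (2020).

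### 2.2 Notation

Let $e_j$ be the $j$th unit vector, $\lambda^y=\prod_j\lambda_j^{y_j}$, and $\mathcal B_K=\{0,\dots,K\}^d$. The second difference in coordinate $j$ is
$$\mathcal D_j^2f(y)=f(y+2e_j)-2f(y+e_j)+f(y).$$
Constants $c,C>0$ may change between lines. They depend only on the fixed quantities $d,\alpha,\beta,\rho,B,\Gamma,L$ introduced below, and on any subscript they carry. We write $a\asymp b$ for $cb\le a\le Cb$.

## 3 Semiparametric Count Mixtures

**Definition 1 (Semiparametric count mixture).** Let $d\ge2$. A rate vector $\Lambda$ is drawn from a prior $G$. Given $\Lambda$, the counts $Y_1,\dots,Y_d$ are independent, with
$$\Pr(Y_j=x\mid\Lambda)=\frac{b_j(x)\Lambda_j^x}{Z_j(\Lambda_j)},\qquad Z_j(\lambda)=\sum_{x\ge0}b_j(x)\lambda^x.\tag{1}$$
The prior and the nonnegative base functions $b_j$ are unknown. We normalize $b_j(0)=b_j(1)=1$, which fixes the scales of $b_j$ and $\Lambda_j$, and write $\theta_j=\log\Lambda_j$.

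**Regularity conditions.** Throughout, $G$ is supported on $I^d$, where $I=[\alpha,\beta]$ and $0<\alpha<\beta$. Also, $Z_j(\rho\beta)\le B$ for fixed $\rho>1$ and $B$.

The clean signal is $\mu_j(\Lambda_j)=\mathbb E[Y_j\mid\Lambda]$, and the Bayes denoiser is $\delta_j(y)=\mathbb E[\mu_j(\Lambda_j)\mid Y=y]$. An estimator $\widehat\delta$ is trained on $n\ge3$ independent copies of $Y$. Its regret on a fresh draw is
$$\operatorname{Reg}(\widehat\delta)=\mathbb E\|\widehat\delta(Y)-\mu(\Lambda)\|^2-\mathbb E\|\delta(Y)-\mu(\Lambda)\|^2=\mathbb E\|\widehat\delta(Y)-\delta(Y)\|^2.$$

**Definition 2 (Reference tail and count range).** A *reference tail* is a function $w:\mathbb N_0\to[0,1]$ such that $w(0)=w(1)=1$, the function $-\log w$ is convex with values in $[0,\infty]$, and $\sum_xw(x)(\rho\beta)^x\le B$. Its *count range* is
$$K_n=\max\{K\in\mathbb N_0:\varphi(K)\le\log n\},\qquad \varphi(x)=x-\log w(x).$$
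For fixed $\Gamma>1$, a mixture has *tails at least $w$* if $b_j(x)\ge\Gamma^{-x}w(x)$ for all $j$ and $x$.

The base functions themselves need not be smooth or log-concave.

*Table 1. Example reference tails. The negative binomial row requires $\rho\beta<r$.*

| Family | $w(x)$ | Order of $K_n$ |
|---|---|---|
| Negative binomial, fixed size $r\ge1$ | $\binom{x+r-1}{x}r^{-x}$ | $\log n$ |
| Poisson | $1/x!$ | $\log n/\log\log n$ |
| Binomial, $N$ trials | $\binom NxN^{-x}$ | $\min\{N,\log n/\log\log n\}$ |

Some dependence in the prior is necessary. If the $\Lambda_j$ are independent, each marginal law can be absorbed into $b_j$, and the same data arise from a deterministic signal.

**Definition 3 (Redundant prior).** A prior is *$\tau$-redundant* if, for each $j$, there is an $L$-Lipschitz function $f_j:\mathbb R^{d-1}\to\mathbb R$ with $|\theta_j-f_j(\theta_{-j})|\le\tau$ almost surely. The class $\mathcal M(w,\tau)$ consists of all mixtures with tails at least $w$ and a $\tau$-redundant prior.

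Low intrinsic dimension is not required. A single linear constraint on $\theta$ with no zero coefficient gives $\tau=0$ for suitable $L$.

## 4 Curvature Characterization and Identifiability

### 4.1 Exact Identification

Let $\nu(d\lambda)=G(d\lambda)/\prod_jZ_j(\lambda_j)$. The probability mass function of $Y$ is
$$p(y)=M(y)\prod_jb_j(y_j),\qquad M(y)=\int\lambda^y\,\nu(d\lambda).\tag{2}$$
For every $y\in\mathbb N_0^d$, let $\mathbb E_y$ and $\operatorname{Var}_y$ refer to the law $\lambda^y\nu(d\lambda)/M(y)$. This is the posterior whenever $p(y)>0$. Wherever the probabilities involved are positive, the curvature $H_j=\mathcal D_j^2\log p$ satisfies
$$H_j(y)=\underbrace{\kappa_j(y_j)}_{\text{own-factor curvature}}+\underbrace{\psi_j(y)}_{\text{residual curvature}},\tag{3}$$
where $\kappa_j=\mathcal D^2\log b_j$ and
$$\psi_j(y)=\mathcal D_j^2\log M(y)=\log\frac{\mathbb E_{y+e_j}\Lambda_j}{\mathbb E_y\Lambda_j}=\log\Bigl(1+\frac{\operatorname{Var}_y\Lambda_j}{(\mathbb E_y\Lambda_j)^2}\Bigr)\ge0.\tag{4}$$

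**Definition 4 (Exposed prior).** Let $\Theta$ be the support of $\theta$. The prior is *exposed* if, for each $j$, there is $u\in[0,\infty)^d$ with $u_j=0$ such that all maximizers of $u\cdot\theta$ over $\Theta$ have the same $j$th coordinate.

**Proposition 5 (Examples of exposed priors).** A prior is exposed if no two points of $\Theta$ differ in exactly one coordinate, or if $\Theta$ is a strictly convex body. For any bounded $\theta$, the prior with log-rates $A\theta$ is exposed for almost every $A\in\mathbb R^{d\times d}$.

**Theorem 6 (Minimum-curvature characterization).** If the prior is exposed and all base functions are positive, then, for every $j$ and $x$,
$$\kappa_j(x)=\inf\{H_j(a):a\in\mathbb N_0^d,\ a_j=x\}.$$

Large counts in direction $u$ push the posterior toward a face of $\Theta$ on which $\theta_j$ is constant. The residual then vanishes, while the own-factor curvature is unchanged.

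**Corollary 7 (Robbins's formula without the family).** Among mixtures with exposed priors and positive base functions, $p$ determines $b_1,\dots,b_d$, $G$, and $\delta$. Moreover,
$$\mathbb E[\Lambda_j\mid Y=y]=\frac{p(y+e_j)}{p(y)}\exp\Bigl\{-\sum_{x<y_j}\ \inf_{a:\,a_j=x}H_j(a)\Bigr\}.\tag{5}$$

### 4.2 Identification from a Finite Range

A sample reaches only a finite box of counts. Redundancy controls the resulting error without any density assumption on the prior.

**Lemma 8 (Small residual curvature).** If the prior is $\tau$-redundant, then, for all $j$, $K\ge1$, and $x\le K$,
$$\psi_j^*(x;K):=\min\{\psi_j(a):a\in\mathcal B_K,\ a_j=x\}\le C(\tau^2+K^{-1}).$$

The residual curvatures telescope along coordinate lines. Hence some point of the box has small posterior variance in all coordinates other than $j$, and redundancy transfers this to coordinate $j$.

## 5 MINCE Algorithm

MINCE estimates the base functions and then solves a linear program for each count to be denoised. Its inputs are the sample and the bounds $\alpha,\beta,\rho,B$.

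### 5.1 Base-Function Estimation

Let $\widehat p$ be the empirical mass function and $\eta=n^{-1/8}$. Let $\widehat K$ be the largest integer such that $\widehat p\ge n^{-1/4}$ throughout $\mathcal B_{2\widehat K}$. If no such integer is at least $2$, the algorithm outputs zero.

Fix $j$. For each $x\le\widehat K$, choose an *anchor* $a_x$ that minimizes $\widehat H_j=\mathcal D_j^2\log\widehat p$ over $\{a\in\mathcal B_{\widehat K}:a_j=x\}$. Set $\widehat\kappa_j(x)=\widehat H_j(a_x)$. Define $\widehat b_j$ by $\widehat b_j(0)=\widehat b_j(1)=1$ and $\mathcal D^2\log\widehat b_j=\widehat\kappa_j$. Then put
$$\widetilde b_j(x)=\min\{\widehat b_j(x),B(\rho\beta)^{-x}\},\qquad \widehat\mu_j(\lambda)=\frac{\sum_{x\le\widehat K}x\,\widetilde b_j(x)\lambda^x}{\sum_{x\le\widehat K}\widetilde b_j(x)\lambda^x}.$$
With $\operatorname{clip}_I$ denoting projection onto $I$, the estimated rate at the anchor is
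$$\widehat\lambda_x=\operatorname{clip}_I\Bigl[\frac{\widehat b_j(x)}{\widehat b_j(x+1)}\,\frac{\widehat p(a_x+e_j)}{\widehat p(a_x)}\Bigr].$$

### 5.2 Denoiser Computation

Since $\mu_j$ is generally nonlinear, denoising requires more than the posterior mean of $\Lambda_j$. For $y\in\mathcal B_{\widehat K}$ with $y_j=x$, all base functions cancel from
$$q_k=\frac{p(y+ke_j)\,p(a_x)}{p(y)\,p(a_x+ke_j)}=\frac{\mathbb E_y\Lambda_j^k}{\mathbb E_{a_x}\Lambda_j^k}.\tag{6}$$
We therefore fit both posteriors together, keeping the anchor posterior as concentrated as possible.

Let $\widehat q_k$ be the plug-in estimate of $q_k$, and write $\langle\pi\rangle_k=\int\lambda^kd\pi$. Over probability measures $\pi,\omega$ on the grid $\{\alpha e^{i\eta/\widehat K}:i\in\mathbb N_0\}\cap I$, solve
$$\begin{aligned}\text{minimize}\quad&Q(\omega)=\int(\lambda-\widehat\lambda_x)^2d\omega+\Bigl|\int(\lambda-\widehat\lambda_x)\,d\omega\Bigr|\\ \text{subject to}\quad&e^{-5\eta}\widehat q_k\langle\omega\rangle_k\le\langle\pi\rangle_k\le e^{5\eta}\widehat q_k\langle\omega\rangle_k,\qquad1\le k\le\widehat K.\end{aligned}\tag{7}$$
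Given a solution $(\widehat\pi,\widehat\omega)$, output $\widehat\delta_j(y)=\int\widehat\mu_j\,d\widehat\pi$. Output zero if the program is infeasible or $y\notin\mathcal B_{\widehat K}$.

**Theorem 9 (Oracle inequality).** There is a constant $c_0>0$ with the following property. Suppose the mixture has tails at least $w$ and $K=\lfloor c_0K_n\rfloor\ge2$. Then, for every integer $m\ge1$, MINCE satisfies
$$\operatorname{Reg}(\widehat\delta)\le C\varepsilon_K^2+C_mK^{-m},\qquad \varepsilon_K=\max_j\max_{x\le K}\rho^{-x/4}\psi_j^*(x;K).$$

**Corollary 10 (Consistency).** For every exposed prior and all positive base functions, the regret of MINCE tends to zero.

In contrast, a rule whose $j$th output ignores $y_j$ has regret at least $\mathbb E\operatorname{Var}(\delta_j(Y)\mid Y_{-j})$. This is positive whenever $\Lambda_j$ is nondegenerate. Indeed, $\mu_j$ is strictly increasing, so $\delta_j(e_j)-\delta_j(0)=\operatorname{Cov}_0(\Lambda_j,\mu_j(\Lambda_j))/\mathbb E_0\Lambda_j>0$.

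**Computational complexity.** The box $\mathcal B_{2\widehat K}$ has at most $n^{1/4}$ cells. After counting, MINCE solves at most $dn^{1/4}$ linear programs, each with $O(n^{1/4})$ variables and constraints.

### 5.3 High-Dimensional Signals

Suppose each $f_j$ depends on at most $k$ coordinates, where $1\le k<d$ and the coordinates are unknown. We apply Section 5.1 to the empirical marginals of all sets of $k+1$ coordinates. Let $\widehat K$ be the largest value admissible for all these marginals. Let $\widehat\kappa_j(x)$ be the smallest curvature found among those that contain $j$. Set $\widehat\kappa_j(x)=0$ where it is otherwise undefined.

Let $\widehat s_j$ be any positive estimate of the ratio $s_j(y)=p(y+e_j)/p(y)$, possibly fitted on the same data. Following (5), define
$$\widehat\Lambda_j(y)=\operatorname{clip}_I\Bigl[\widehat s_j(y)\exp\Bigl\{-\sum_{x<y_j}\widehat\kappa_j(x)\Bigr\}\Bigr].$$

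**Theorem 11 (Dimension-free cost of an unknown family).** Consider such a mixture in $\mathcal M(w,\tau)$, and suppose $4(k+1)\log d\le n^{1/4}$. Then, for each $j$,
$$\mathbb E\bigl(\widehat\Lambda_j(Y)-\mathbb E[\Lambda_j\mid Y]\bigr)^2\le C\Bigl(\tau^4+K_n^{-2}+\mathbb E\min\Bigl\{1,\log^2\frac{\widehat s_j(Y)}{s_j(Y)}\Bigr\}\Bigr),$$
where $C$ depends on $k$ in place of $d$. The minimum is read as $1$ when $s_j(Y)=0$.

## 6 Minimax Regret

**Theorem 12 (Minimax rate).** Let $L\ge2$. For every reference tail $w$, every $\tau\in[0,1]$, and every $n\ge3$,
$$\inf_{\widehat\delta}\ \sup_{\mathcal M(w,\tau)}\operatorname{Reg}(\widehat\delta)\ \asymp\ \tau^4+K_n^{-2}.$$
MINCE attains the upper bound. The lower bound holds even if every $f_j$ is affine, and also when the target is $\Lambda$ in place of $\mu(\Lambda)$.

The first term arises because independent signal variation of variance $\tau^2$ can be absorbed into the noise. For the second, compare log-rates $(2U,U)$ and $(U,2U)$, up to shifts. If $U$ were Gaussian under $\nu$, the two models would differ only by factors that the base functions absorb. A bounded $U$ can imitate a Gaussian of variance $c/K$ on all counts up to $K$.

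For $\tau=0$, Table 1 gives the rates $(\log n)^{-2}$ and $(\log\log n/\log n)^2$. For the binomial reference tail with $N$ trials, regret of order $N^{-2}$ remains at every sample size.

## 7 Conclusion

The Bayes denoiser for dependent counts can be learned without knowing the noise family, because minimum curvature identifies that family. The worst-case cost is large. Under negative binomial tails and exact redundancy, regret $\epsilon$ requires $\exp\{\Theta(\epsilon^{-1/2})\}$ samples. Our results assume bounded rates and conditionally independent noise of the form (1). The lower bound uses different families in different coordinates, so the optimal rate for a single shared family remains open.

## A Preliminary Bounds

**Tails.** The regularity conditions give $1\le Z_j\le B$ on $[0,\rho\beta]$ and
$$b_j(x)\le B(\rho\beta)^{-x},\qquad\Pr(Y_j=x)\le b_j(x)\beta^x\le B\rho^{-x}.\tag{8}$$
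Thus $\mu_j=\lambda Z_j'/Z_j$ and its first $m$ derivatives are bounded by $C_m$ on $[0,\sqrt\rho\,\beta]$. The cap on $\widetilde b_j$ likewise bounds $\widehat\mu_j$ on $I$. Hence $\delta$ and $\widehat\delta$ are bounded by $C$.

**Variances.** By (4), $0\le\psi_j\le\log(\beta/\alpha)$. The logarithm is bi-Lipschitz on $I$, and $\operatorname{Var}X=\frac12\mathbb E(X-X')^2$ for an independent copy $X'$. Therefore
$$\psi_j(y)\asymp\operatorname{Var}_y\Lambda_j\asymp\operatorname{Var}_y\theta_j.\tag{9}$$

**Count range.** A reference tail is nonincreasing. The function $\varphi$ is convex with $\varphi(0)=0$, so $\varphi(x)/x$ is nondecreasing. Since $\varphi(1)=1$ and $\varphi(x)\ge x$, we have $1\le K_n\le\log n$.

**Polynomials.** Let $\|P\|_{\rm c}$ be the sum of the absolute coefficients of $P$. For a nondegenerate compact interval $J$, and for $\deg P\le N$ with $N\ge1$,
$$\|P\|_{\rm c}\le C_J^N\int_J|P|.\tag{10}$$
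To see this, expand $P$ in the orthonormal Legendre polynomials of $J$. Their sup norms on $J$ and their coefficient sums grow at most exponentially with the degree.

We also use Jackson's theorem (DeVore and Lorentz, 1993). For $F\in C^m(J)$, the best uniform approximation by polynomials of degree at most $N$ has error at most $C_{J,m}\|F\|_{C^m(J)}N^{-m}$.

## B Proofs for Section 4

### B.1 Proof of Proposition 5

The support function of a compact set is convex, hence differentiable almost everywhere. Every maximizer of the linear form is a subgradient, so the maximizer is unique in almost every direction.

For the first case, apply this to the projection of $\Theta$ that deletes coordinate $j$, using a direction with positive entries. The unique maximizer has a unique preimage in $\Theta$. In the strictly convex case, take $u=e_i$ for any $i\ne j$. For $A\theta$, take the same $u$ and apply uniqueness to the $i$th row of $A$. ∎

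### B.2 Proof of Theorem 6 and Corollary 7

By (3) and (4), it suffices to find points $a$ with $a_j=x$ along which $\psi_j(a)\to0$. Take $u$ from Definition 4 and set $a^{(t)}=xe_j+\lfloor tu\rfloor$. Then $|a^{(t)}\cdot\theta-tu\cdot\theta|\le C(x+1)$ on $\Theta$.

Let $u^*=\max_\Theta u\cdot\theta$. For $\gamma>0$, the posterior at $a^{(t)}$ gives the event $\{u\cdot\theta\le u^*-2\gamma\}$ probability at most
$$\frac{e^{C(x+1)-t\gamma}\,\nu(I^d)}{\nu(u\cdot\theta>u^*-\gamma)}.$$
The denominator is positive because $\nu$ and $G$ have the same support. Hence this probability tends to zero as $t\to\infty$. By compactness, the posterior law of $\theta_j$ converges to a point mass at the common $j$th coordinate of the maximizers. Its variance tends to zero, and (9) proves the theorem.

The normalization of $b_j$ gives
$$\log\frac{b_j(x+1)}{b_j(x)}=\sum_{x'<x}\kappa_j(x').\tag{11}$$
Thus $p$ determines each $b_j$, and then all moments $M(y)$ by (2). A compactly supported measure is determined by its moments, so $\nu$, $G$, and $\delta$ are determined. Finally, (2) gives
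$$\frac{p(y+e_j)}{p(y)}=\frac{b_j(y_j+1)}{b_j(y_j)}\,\mathbb E_y\Lambda_j.\tag{12}$$
Together with (11), this proves (5). ∎

### B.3 Proof of Lemma 8

Fix $i\ne j$ and all coordinates of $a$ except $a_i$. The second expression for $\psi_i$ in (4) telescopes, giving
$$\sum_{a_i=0}^K\psi_i(a)\le\log(\beta/\alpha).$$
Averaging over $\{a\in\mathcal B_K:a_j=x\}$ produces a point $a$ with
$$\sum_{i\ne j}\psi_i(a)\le\frac{(d-1)\log(\beta/\alpha)}{K+1}.$$
The posterior at $a$ is absolutely continuous with respect to $G$. Redundancy therefore gives
$$\operatorname{Var}_a\theta_j\le\mathbb E_a\bigl(\theta_j-f_j(\mathbb E_a\theta_{-j})\bigr)^2\le2\tau^2+2L^2\sum_{i\ne j}\operatorname{Var}_a\theta_i.$$
The claim follows from (9). ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 9

We choose $c_0\le1/2$ small enough for Steps 1 and 4.

**Step 1: Accuracy of the empirical probabilities.** Let $\mathcal E$ be the event $\|\widehat p-p\|_\infty\le n^{-3/8}/2$. Since $\mathbb E\|\widehat p-p\|_2^2\le1/n$, Markov's inequality gives $\Pr(\mathcal E^c)\le4n^{-1/4}$.

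For $y\in\mathcal B_{2K}$,
$$p(y)\ge\prod_j\frac{\Gamma^{-y_j}w(y_j)\alpha^{y_j}}{B}\ge2e^{-C\varphi(2K)}\ge2n^{-1/4}.\tag{13}$$
The last inequality holds for small $c_0$, because $\varphi(2K)\le2c_0\varphi(K_n)\le2c_0\log n$.

Work on $\mathcal E$ through Step 4. By (13), $\widehat K\ge K$. On $\mathcal B_{2\widehat K}$ we have $|p/\widehat p-1|\le\eta/2$, so $p>0$ there and
$$|\log\widehat p-\log p|\le\eta.\tag{14}$$

**Step 2: Accuracy of the base function.** Fix $j$ and write $\epsilon=\varepsilon_K+\eta$. By (14), $|\widehat H_j-H_j|\le4\eta$ on $\mathcal B_{\widehat K}$. For $x\le K$, equation (3) and the choice of $a_x$ give
$$-4\eta\le\widehat\kappa_j(x)-\kappa_j(x)\le\psi_j^*(x;K)+4\eta,\qquad\psi_j(a_x)\le\psi_j^*(x;K)+8\eta.\tag{15}$$
Summing once, and then again, yields
$$\Bigl|\log\frac{\widehat b_j(x+1)}{\widehat b_j(x)}-\log\frac{b_j(x+1)}{b_j(x)}\Bigr|\le4x\rho^{x/4}\epsilon,\qquad\Bigl|\log\frac{\widehat b_j(x)}{b_j(x)}\Bigr|\le4x^2\rho^{x/4}\epsilon.\tag{16}$$

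By (8), capping does not increase the logarithmic error. Both $\widetilde b_j(x)$ and $b_j(x)$ lie below the cap, so
$$|\widetilde b_j(x)-b_j(x)|\,\beta^x\le4Bx^2\rho^{-3x/4}\epsilon\qquad(x\le K).$$
For $x>K$, the left side is at most $B\rho^{-x}$, with $\widetilde b_j=0$ beyond $\widehat K$. The denominators of $\widehat\mu_j$ and $\mu_j$ are at least one. Consequently,
$$\sup_I|\widehat\mu_j-\mu_j|\le C(\epsilon+\rho^{-K/2}).\tag{17}$$

**Step 3: Feasibility and concentration.** Fix $y\in\mathcal B_K$, set $x=y_j$, and put $\epsilon_x=(x+1)\rho^{x/4}\epsilon$. Let $\pi^*$ and $\omega^*$ be the posterior laws of $\Lambda_j$ at $y$ and $a_x$, respectively.

Equations (12), (14), and (16) give $|\widehat\lambda_x-\mathbb E_{a_x}\Lambda_j|\le C\epsilon_x$. This difference is also at most $\beta$. Equations (9) and (15) give $\operatorname{Var}_{a_x}\Lambda_j\le C\epsilon_x$. Hence $Q(\omega^*)\le C\epsilon_x$.

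Round $\pi^*$ and $\omega^*$ down to the grid. Each moment of order at most $\widehat K$ changes by a factor in $[e^{-\eta},1]$, and $Q$ changes by at most $C\eta$. Since $|\log(\widehat q_k/q_k)|\le4\eta$, equation (6) shows that the rounded pair is feasible for (7). Therefore
$$Q(\omega^*)+Q(\widehat\omega)\le C\epsilon_x.\tag{18}$$
Feasibility of $(\widehat\pi,\widehat\omega)$ and (6) also give
$$\Bigl|\log\frac{\langle\widehat\pi\rangle_k\langle\omega^*\rangle_k}{\langle\pi^*\rangle_k\langle\widehat\omega\rangle_k}\Bigr|\le9\eta\qquad(0\le k\le K).\tag{19}$$

**Step 4: Comparison of the posterior means.** Take independent $\widehat X\sim\widehat\pi$, $X^*\sim\pi^*$, $\widehat W\sim\widehat\omega$, and $W^*\sim\omega^*$. Expectations in this step are over these variables only. Define
$$T_1=\widehat XW^*/\widehat\lambda_x,\qquad T_2=X^*\widehat W/\widehat\lambda_x.$$
Both lie in $J=[\alpha^2/\beta,\beta^2/\alpha]$. By (19), their moments up to order $K$ differ by at most $C^K\eta$.

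Let $F=\chi\mu_j$, where $\chi$ is a fixed smooth cutoff that equals one on $I$ and is supported in $(0,\sqrt\rho\,\beta)$. Then $\|F\|_{C^m(\mathbb R)}\le C_m$. Let $P$ be the best uniform approximation to $F$ on $J$ of degree at most $K$. Since $\sup_J|P|\le2\sup_J|F|$, inequality (10) gives $\|P\|_{\rm c}\le C^K$. By Jackson's theorem,
$$|\mathbb EF(T_1)-\mathbb EF(T_2)|\le C_mK^{-m}+C^K\eta\le C_mK^{-m}+n^{-1/16}.\tag{20}$$
The last inequality holds for small $c_0$, independently of $m$, because $K\le c_0\log n$.

For independent $X$ and $W\sim\omega$ with values in $I$, Taylor expansion around $X$ gives
$$|\mathbb EF(XW/\widehat\lambda_x)-\mathbb EF(X)|\le C|\mathbb E(W-\widehat\lambda_x)|+C\,\mathbb E(W-\widehat\lambda_x)^2=CQ(\omega).$$
Apply this to $T_1$ and $T_2$. We have $\mathbb EF(X^*)=\delta_j(y)$ and $\mathbb EF(\widehat X)=\int\mu_j\,d\widehat\pi$. Combining (17), (18), and (20), and using $n\ge e^K$, we obtain
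$$|\widehat\delta_j(y)-\delta_j(y)|\le C(y_j+1)\rho^{y_j/4}(\varepsilon_K+\eta)+C_mK^{-m}.\tag{21}$$

**Step 5: The regret.** By (8), $\mathbb E[(Y_j+1)^2\rho^{Y_j/2}]\le C$ and $\Pr(Y\notin\mathcal B_K)\le C\rho^{-K}$. Square (21), average over $Y$, and sum over $j$. Outside $\mathcal E$ or $\mathcal B_K$, use boundedness of $\delta$ and $\widehat\delta$. The terms $\eta^2$, $n^{-1/4}$, and $\rho^{-K}$ are each at most $C_mK^{-m}$. ∎

### C.2 Proof of Corollary 10

Set $w(0)=w(1)=1$ and, for $x\ge1$,
$$w(x+1)=\min\Bigl\{\min_jb_j(x+1),\ \frac{w(x)^2}{w(x-1)}\Bigr\}.$$
This is a positive reference tail below every $b_j$, so $K_n\to\infty$. By Theorem 6, $\psi_j^*(x;K)\to0$ for each fixed $x$. These quantities are uniformly bounded and $\rho^{-x/4}\to0$, so $\varepsilon_K\to0$. Apply Theorem 9. ∎

### C.3 Proof of Theorem 11

Every marginal of $Y$ is a mixture of the form (1) with the same base functions. Let $K=\lfloor c_0K_n\rfloor$, with $c_0$ chosen for dimension $k+1$. If $K<2$, the claim follows from boundedness.

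In each marginal, the procedure uses only cells of the largest cube $\{0,\dots,M'\}^{k+1}$ that has at most $n^{1/4}$ cells. By (13), this cube contains $\{0,\dots,2K\}^{k+1}$. By Hoeffding's inequality, all these cells in all marginals have error at most $n^{-3/8}/2$, except with probability
$$2d^{k+1}n^{1/4}e^{-n^{1/4}/2}\le Cn^{-1/4}.$$
On the good event, $\widehat K\ge K$ and (14) holds for every marginal.

By (3), every candidate curvature is at least $\kappa_j(x)-4\eta$. Lemma 8 applies to coordinate $j$ in a marginal that contains the arguments of $f_j$, since its proof uses only the redundancy of that coordinate. Thus, for $x\le K$,
$$|\widehat\kappa_j(x)-\kappa_j(x)|\le C(\tau^2+K^{-1}+\eta).$$
For $p(y)>0$ and $y_j\le K$, equations (11) and (12) now give
$$|\widehat\Lambda_j(y)-\mathbb E_y\Lambda_j|\le\beta\min\Bigl\{1,\Bigl|\log\frac{\widehat s_j(y)}{s_j(y)}\Bigr|\Bigr\}+Cy_j(\tau^2+K^{-1}+\eta).$$
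Square and average, using (8). The event $Y_j>K$, the failure event, and the term $\eta^2$ contribute at most $CK_n^{-2}$. ∎

## D Proofs for Section 6

### D.1 A Moment-Matching Lemma

**Lemma 13.** For each $h>0$ there is $c_h>0$ with the following property. For every integer $N\ge1$ and $v=c_h/N$, some random variable $U\in[-h,h]$ satisfies $\mathbb Ee^{kU}=e^{vk^2/2}$ for $k=0,\dots,N$.

*Proof.* Let $U_0\sim\mathcal N(0,v)$, where $v=c/N$ and $c\le1/(2\pi)$. Suppose no such $U$ exists. Then $(\mathbb Ee^{kU_0})_{k=1}^N$ lies outside the compact convex hull of $\{(e^{ku})_{k=1}^N:|u|\le h\}$. Separation gives a polynomial $P$ of degree at most $N$ with $P(e^u)\ge0$ on $[-h,h]$ and $\mathbb EP(e^{U_0})<0$.

Normalize $\|P\|_{\rm c}=1$, so that $|P(e^u)|\le e^{N|u|}$. By Cauchy–Schwarz,
$$\mathbb E\bigl[|P(e^{U_0})|\,\mathbf 1\{|U_0|>h\}\bigr]\le(2e^{2N^2v})^{1/2}(2e^{-h^2/(2v)})^{1/2}\le2e^{N-h^2N/(4c)}.$$
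On $[-h/2,h/2]$, the density of $U_0$ is at least $e^{-h^2N/(8c)}$. Applying (10) on $[e^{-h/2},e^{h/2}]$ gives
$$\mathbb E\bigl[P(e^{U_0})\,\mathbf 1\{|U_0|\le h\}\bigr]\ge C_h^{-N}e^{-h^2N/(8c)}.$$
If $c$ is so small that $e^{h^2/(8c)}>2eC_h$, these bounds imply $\mathbb EP(e^{U_0})>0$, a contradiction. ∎

### D.2 Proof of Theorem 12

**Step 1: The upper bound.** If $\lfloor c_0K_n\rfloor\ge2$, combine Lemma 8 with Theorem 9 for $m=2$. Otherwise $K_n\le C$, and boundedness suffices.

**Step 2: A family of alternatives.** Let $\lambda_0=\sqrt{\alpha\beta}$. Choose a constant $h\in(0,1]$ with $\lambda_0e^{\pm h}\in I$, $e^h\le\Gamma$, and $e^{2h}\le\sqrt\rho$. For a random vector $S\in[e^{-h},e^h]^d$ with $\mathbb ES_j=1$, define
$$b_j(x)=\frac{w(x)}{\mathbb ES_j^x},\qquad G(d\lambda)\propto\prod_jZ_j(\lambda_j)\cdot\Pr(\lambda_0S\in d\lambda).$$
Since $1\le\mathbb ES_j^x\le e^{hx}$, we have $\Gamma^{-x}w(x)\le b_j(x)\le w(x)$. Thus the mixture satisfies the regularity conditions and has tails at least $w$. Its posterior at $y=0$ is the law of $\lambda_0S$, and
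$$p(y)\propto\frac{\mathbb ES^y}{\prod_j\mathbb ES_j^{y_j}}\prod_jw(y_j)\lambda_0^{y_j}.\tag{22}$$

**Step 3: Reduction to a variance.** Consider the contrast
$$D=\delta_1(e_1)-\delta_1(0)=\operatorname{Cov}\bigl(S_1,\mu_1(\lambda_0S_1)\bigr).$$
Let $\sigma^2$ be the variance of the count distribution proportional to $w(x)\lambda_0^x$. It is at least the product of the masses at $0$ and $1$, so $\sigma^2\ge\lambda_0/B^2$.

For $s\in[e^{-h},e^h]$,
$$|b_1(x)(\lambda_0s)^x-w(x)\lambda_0^x|\le w(x)\lambda_0^x(e^{2hx}-1)\le2Bhx\rho^{-x/2}.$$
Therefore the derivative
$$\frac{d}{ds}\mu_1(\lambda_0s)=s^{-1}\operatorname{Var}(Y_1\mid\Lambda_1=\lambda_0s)$$
differs from $\sigma^2$ by at most $Ch$. Reduce $h$ so that $Ch\le\lambda_0/(4B^2)$. Writing the covariance with an independent copy of $S_1$ gives
$$\tfrac34\sigma^2\operatorname{Var}S_1\le D\le\tfrac54\sigma^2\operatorname{Var}S_1.\tag{23}$$

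Both $p(0)$ and $p(e_1)$ are at least $\min\{1,\alpha\}B^{-d}$. Hence any estimator satisfies $\operatorname{Reg}(\widehat\delta)\ge c\,\mathbb E(\widehat D-D)^2$, where $\widehat D=\widehat\delta_1(e_1)-\widehat\delta_1(0)$. For two such mixtures, $(\widehat D-D)^2+(\widehat D-D')^2\ge(D-D')^2/2$. Integrating against the minimum of the two sample laws yields
$$\max\{\operatorname{Reg},\operatorname{Reg}'\}\ge c\,(D-D')^2\bigl(1-\operatorname{TV}(p^{\otimes n},p'^{\otimes n})\bigr).\tag{24}$$

**Step 4: The term $\tau^4$.** Let $t=\min\{\tau,h\}/2$. Take $S_1=1\pm t$ with equal probabilities and $S_j=1$ for $j>1$. Compare it with $S'=(1,\dots,1)$. Since $|\log S_1|\le2t$, both priors are $\tau$-redundant with constant $f_j$.

By (22), $p=p'$. By (23), $D-D'\ge\frac34\sigma^2t^2$. Since $t\ge h\tau/2$, inequality (24) gives the lower bound $c\tau^4$.

**Step 5: The term $K_n^{-2}$.** Let $K'=A(K_n+1)$, where $A\ge2$ is a large integer constant. For $x\ge K'$, convexity gives $\varphi(x)\ge A\varphi(K_n+1)>A\log n$, and hence $w(x)\le e^xn^{-A}$. Also, $w(x)\beta^x\le B\rho^{-x}$. A weighted geometric mean of these bounds gives, for large $A$,
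$$w(x)\beta^x\le(B\rho^{-x})^{1-1/A}\bigl((e\beta)^xn^{-A}\bigr)^{1/A}\le\frac{B\rho^{-x/2}}n.$$
By (8) and $K'\ge A$, increasing $A$ ensures
$$\Pr(Y_j>K')\le\frac1{4n}\tag{25}$$
for every mixture from Step 2.

Apply Lemma 13 with $h/4$ and $N=3K'$. This gives $U\in[-h/4,h/4]$ and $v\ge c/K_n$. Set
$$S=\Bigl(\frac{e^{2U}}{\mathbb Ee^{2U}},\ \frac{e^U}{\mathbb Ee^U},\ 1,\dots,1\Bigr),$$
and let $S'$ exchange its first two coordinates. In both models, $\theta_1$ and $\theta_2$ are affine functions of each other with slopes $2$ and $1/2$. The other coordinates are constant. Both mixtures therefore belong to $\mathcal M(w,0)\subseteq\mathcal M(w,\tau)$.

For $y_1,y_2\le K'$, moment matching gives
$$\frac{\mathbb ES^y}{\prod_j\mathbb ES_j^{y_j}}=\frac{\mathbb Ee^{(2y_1+y_2)U}}{\mathbb Ee^{2y_1U}\,\mathbb Ee^{y_2U}}=e^{2vy_1y_2}.$$
By (22), $p$ is symmetric in $y_1,y_2$ on this set. Since $p'$ is $p$ with these coordinates exchanged, $p=p'$ there. Inequality (25) then gives $\operatorname{TV}(p^{\otimes n},p'^{\otimes n})\le1/2$.

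Finally, $\operatorname{Var}S_1=e^{4v}-1\ge4(e^v-1)$ and $\operatorname{Var}S_1'=e^v-1$. By (23),
$$D-D'\ge\bigl(3-\tfrac54\bigr)\sigma^2(e^v-1)\ge\sigma^2v.$$
Inequality (24) gives the lower bound $cK_n^{-2}$. Together with Step 4, this proves the stated rate.

All $f_j$ used above are affine. For the target $\Lambda$, the contrast is exactly $D=\lambda_0\operatorname{Var}S_1$, and the same argument applies. ∎
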